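\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\hM}{\hat M}
\newcommand{\tM}{\tilde M}
\newcommand{\hl}{\hat\lambda}
\newcommand{\res}{\mathrm{res}}
\newcommand{\const}{\mathrm{const}}

\begin{document}

\title{Regret Bounds for Markov Decision Processes with Missing State Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study episodic reinforcement learning when each state reaches the learner with probability at least $\lambda$ and is otherwise lost. For $S$ states, $A$ actions and horizon $H$, we give an algorithm whose regret after $K$ episodes is $\tilde O(H^2\sqrt{SAK/\lambda})$ plus a term polylogarithmic in $K$. This holds for every $\lambda$, whereas the rate $\sqrt{SAK}$ was previously known only when losses are rare. The leading term is optimal in $S$, $A$, $K$ and $\lambda$. For $\lambda\le 1/H$ and large state spaces it is also optimal in $H$. We further show that this rate cannot set in before about $\lambda^{-2}$ episodes.
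\end{abstract}

\section{Introduction}

In episodic reinforcement learning a learner controls an unknown Markov decision process (MDP) with $S$ states and $A$ actions for $K$ episodes of $H$ steps. Its \emph{regret} is the reward it loses by not knowing the MDP. If all states are observed, the minimax regret is of order $\sqrt{H^3SAK}$ up to logarithmic factors \cite{azar,domingues}.

Often the states are reported over an unreliable link, as when a machine is controlled through a wireless network. In the model of Chen et al.~\cite{chen}, each state is delivered with probability at least $\lambda$. Otherwise it is lost for good, together with its reward, and the learner has to act blindly. The benchmark is the best policy that knows the MDP and is subject to the same losses.

The difficulty is that \emph{the learner depends on transitions that it does not see}. A complete transition requires two consecutive deliveries, which may have probability only $\lambda^2$. Moreover, a good policy may act differently when it sees the state and when it does not. The transitions it uses blindly are then never observed in full (see Section~\ref{sec:ex}).

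To our knowledge the best regret bounds for this problem are those of \cite{chen}. They are $\tilde O(\sqrt{H^3S^2AK})$ in general, with the dependence on $\lambda$ suppressed, and $\tilde O(H^4\sqrt{SAK})$ if the probability of a loss is sufficiently small. This leaves open whether the extra factor $\sqrt S$ is necessary when losses are frequent, and how the minimax regret depends on $\lambda$. General results for revealing POMDPs \cite{omle,revealing} apply, but give larger powers of $S$ and $1/\lambda$. For observations that are merely delayed, Lee and Jamieson \cite{lee} recently determined the minimax regret; there every transition is seen eventually. Ryabchenko and Mou \cite{mou} bound the regret in linear MDPs with sporadic observations, given accurate features that are estimated from separately sampled transitions. Planning in a known MDP is treated in \cite{liew}, and PAC learning of the loss mechanism in \cite{wendland}.

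We answer both questions. The factor $\sqrt S$ is unnecessary for large $K$, and the regret scales as $\lambda^{-1/2}$. Our state representation follows the approach of Ortner, Ryabko, Auer and Munos \cite{oram} to restless bandits. They represent a partially observed system by the last observations and the time elapsed since. They learn the resulting huge MDP by pooling the samples of state-action pairs of the same \emph{color}, that is, with nearly the same dynamics. In our problem there are too many colors, but the dynamics satisfy linear relations. We also pool samples, but with signed weights. Unlike the colors of \cite{oram}, the weights have to be learned, and the main work is to make errors in the weights harmless.

\section{Preliminaries}

An episode starts in a fixed state $s_1$. The rewards $r_k(s,a)\in[0,1]$ of step $k$ are known, as in \cite{chen,lee}. The transition matrices $P_{k,a}$ for steps $k<H$ and actions $a$ are unknown. At step $k$ an independent \emph{flag} $o_k\in\{0,1\}$ equals 1 with probability $\lambda_k$, where $\lambda_1=1$. The learner sees $o_k$, sees $s_k$ if $o_k=1$, and then chooses $a_k$. It receives no other feedback. About the $\lambda_k$ it knows only a lower bound $\lambda>0$.

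A \emph{model} consists of transition matrices and flag probabilities in $[\lambda,1]$. The true model is $M$. We write $V^\pi_M$ for the expected total reward of a strategy $\pi$, and $V^*_M$ for the maximum over all strategies based on the observations. If the learner uses $\pi_t$ in episode $t$, its regret is $\sum_{t=1}^K(V^*_M-V^{\pi_t}_M)$.

For a confidence parameter $\delta\in(0,1)$ let $\iota:=\log(16SAHK/\delta)$. The symbols $\const$ and $\lesssim$ refer to positive absolute constants.

\subsubsection{Beliefs and Distances}
Distributions are row vectors and functions are column vectors, so that $pf$ is an expectation. Let $\mu_1=b_1$ be the point mass at $s_1$. Define the \emph{predictions} $\mu_k$ and the \emph{beliefs} $b_k$ by
\[
\mu_{k+1}:=b_kP_{k,a_k},\qquad
b_k:=\begin{cases}\text{point mass at }s_k&\text{if }o_k=1,\\ \mu_k&\text{if }o_k=0.\end{cases}
\]
Given what has been observed before step $k$, the state $s_k$ has law $\mu_k$ and is independent of $o_k$. When these vectors are computed from the same observations in another model $M'$ or $\hM$, we write $\mu'_k$, $\hat\mu_k$, and so on.

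Let $D(p,q):=(\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2)^{1/2}$ be the Hellinger distance, where numbers stand for Bernoulli distributions. It is a metric bounded by $\sqrt2$, it dominates the total variation distance, and it does not increase under a stochastic matrix. From $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$ and $q\le 2p+2(\sqrt p-\sqrt q)^2$ we get
\begin{align}
|p-q|\,|f|&\le 2D(p,q)\sqrt{pf^2}+\|f\|_\infty D^2(p,q),\label{eq:h1}\\
qf&\le 2pf+2\|f\|_\infty D^2(p,q)\qquad(f\ge0).\label{eq:h2}
\end{align}

\section{Examples}\label{sec:ex}

Two examples illustrate why it is not enough (i) to count complete transitions or (ii) to pool nearly equal beliefs. They are not used in the proofs.

\begin{example}
Let $H=3$ and $\lambda_2=\lambda_3=\frac12$. The state $s_2$ is ``left'' or ``right'' with equal probability. Two actions guess the state, and lead to reward 1 at step 3 exactly if the guess is correct. Two further actions hedge, and lead to reward 1 with unknown state-dependent probabilities close to $\frac34$. The optimal policy guesses if it sees $s_2$ and hedges otherwise.

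Thus every complete transition under a hedge costs constant regret. If the hedges differ by $\veps$, comparing them in this way costs about $\veps^{-2}$, and failing to compare them costs about $\veps K$. For $\veps=K^{-1/3}$ both amounts are $K^{2/3}$. Yet the success probability of a hedge \emph{under the belief} $(\frac12,\frac12)$ can be read off from observations of $s_3$ alone.
\end{example}

\begin{example}\label{ex:colors}
Let states and actions be 0 and 1. Action $a$ sets the state to $a$ with probability $\frac12$ and leaves it unchanged otherwise. After $k$ blind steps there are $2^k$ possible beliefs, evenly spaced. Grouping them to accuracy $\veps$ takes about $\min\{2^k,1/\veps\}$ colors, although each is a linear combination of any two others.
\end{example}

\section{Main Results}

\begin{theorem}\label{thm:upper}
For every $\lambda\in(0,1]$, with probability at least $1-\delta$ the regret of Algorithm~\ref{alg} is at most
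\[
\const\cdot\Big(H^2\sqrt{SAK\iota/\lambda}+H(H^3S^2A\iota)^6/\lambda^2\Big).
\]
A simplified version has regret at most $\const\cdot H^{9/2}S^2A\iota\sqrt{K/\lambda}$ with the same probability.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\lambda\le\frac12$, $A\ge2$, $S\ge8$, $H\ge8\log_2S$ and $K\ge H^4SA/\lambda$. Put $\ell:=\min\{H,1/\lambda\}$. For every learner there is a model with $\lambda_2=\dots=\lambda_H=\lambda$ in which the expected regret is at least
\begin{itemize}
\item[(a)] $\const\cdot\sqrt{H^3SAK/(\lambda\ell)}\ \ge\ \const\cdot H\sqrt{SAK/\lambda}$;
\item[(b)] $\const\cdot\sqrt{H^3\ell SAK/\lambda}\,/\log^{3/2}\ell$, provided that $S\ge\ell^2$ and $\ell\ge C\log^3(SAH)$ for a sufficiently large absolute constant $C$.
\end{itemize}
\end{theorem}

\begin{remark}
The first term in Theorem~\ref{thm:upper} dominates once $\lambda^3K$ exceeds a polynomial in $S,A,H,\iota$. By (a), its dependence on $S$, $A$, $K$ and $\lambda$ is optimal up to logarithms. If $\lambda\le1/H$ and the conditions of (b) hold, the minimax regret for such $K$ is $\tilde\Theta(H^2\sqrt{SAK/\lambda})$.
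\end{remark}

The restriction to large $K$ cannot be dropped.

\begin{theorem}\label{thm:burn}
Let $H=4$, let $S\ge4$ be a power of two, let $A\ge S$, and let $S^{3/2}A/\lambda\le K\le1/(20\lambda^2)$. For every learner there is a model in which the expected regret is at least $\const\cdot S^{3/4}\sqrt{AK/\lambda}$.
\end{theorem}

\begin{remark}
Take $A=S\to\infty$, $\lambda=S^{-r}$ with $r$ large, and $K=\lfloor1/(20\lambda^2)\rfloor$. Theorem~\ref{thm:burn} then shows that the second term in Theorem~\ref{thm:upper} cannot be replaced by $\mathrm{poly}(S,A,H,\iota)/\lambda$.
\end{remark}

\section{Constructing the Algorithm}\label{sec:alg}

\subsubsection{MDP Representation}
An \emph{anchor} is a pair $x=(h,s)$, meaning that $s$ is observed at step $h$. The last anchor and the actions taken since determine the belief, so they form the state of a finite MDP (cf.\ \cite{oram,chen}). Between two observations a deterministic policy of this MDP follows a fixed action sequence, as noted in \cite{mou}.

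Accordingly, a \emph{policy} assigns to each anchor $(h,s)$ a \emph{plan} $(u_h,\dots,u_H)$, which is followed until the next observation. Let $\Pi$ be the finite set of policies, and let $V^\pi_M(x)$ and $V^*_M(x)$ be the values from anchor $x$ onward. By backward induction, some $\pi^*\in\Pi$ is optimal among all strategies from every anchor.

The observations cut an episode into \emph{segments} $\sigma=(h,s,u_h,\dots,u_{j-1})$. Here $(h,s)$ is an anchor and $j$ is the step of the next observation, or $H+1$ if there is none. We write $|\sigma|:=j-h$, and $k\in\sigma$ if $h\le k<\min\{j,H\}$.

\subsubsection{Plausible Models and Surveys}
Let $c_1,c_2,c_3\ge1$ be sufficiently large absolute constants, chosen in this order. Set
\[
\beta:=c_1S^2AH\iota,\qquad\Gamma:=c_2H^4\beta^2.
\]
Let $\mathcal L_t(P')$ be the sum of $\log\mu'_k(s_k)$ over all observed steps of the first $t$ episodes. Let $\bar o_{k,t}$ be the average of $o_k$ in these episodes. A model $M'$ is \emph{plausible} if for all $t$ so far and all $k$,
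\[
\mathcal L_t(P')\ge\max\mathcal L_t-\beta\qquad\text{and}\qquad D^2(\lambda'_k,\bar o_{k,t})\le\iota/t.
\]
The set of plausible models only shrinks. If it becomes empty, the learner acts arbitrarily. The \emph{discrepancy} of two models from an anchor $x=(h,s)$ is
\[
e^\pi_x(M',M''):=\E^{\pi,M'}_x\sum_{k>h}\big(D^2(\mu'_k,\mu''_k)+D^2(\lambda'_k,\lambda''_k)\big).
\]
We omit $x$ if $x=(1,s_1)$. A \emph{survey} of a set $\Pi'\subseteq\Pi$ plays in each episode a policy that maximizes $e^\pi(M',M'')$ over $\pi\in\Pi'$ and the currently plausible $M',M''$. This follows the reward-free use of likelihood confidence sets in \cite{omle}.

\subsubsection{Pooling Weights}
Fix $\Pi'$ and a plausible model $\hM$. Let $d:=SAH$, and split the coordinates of $\mathbb R^d$ into blocks $(k,a)$ of size $S$. For $k<H$, the \emph{feature} $\phi_k\in\mathbb R^d$ of an episode is the belief $\hat b_k$ placed in block $(k,a_k)$. Let $\xi:=1/(SK^2)$.

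A \emph{design} is a distribution $q$ on $\Pi'$ and a matrix $\Sigma\succ0$ with the following properties. Writing $\|\phi\|^2:=\phi^\top\Sigma^{-1}\phi$ and $\tau(\phi):=\min\{1,\sqrt d/\|\phi\|\}$,
\begin{align}
&\Sigma=\xi I+\E^{q,\hM}\sum_k\tau(\phi_k)\phi_k\phi_k^\top,\label{eq:des1}\\
&\E^{\pi,\hM}\Big(\sum_k\|\phi_k\|^2\Big)^{1/2}\le4\sqrt d\qquad\text{for all }\pi\in\Pi'.\label{eq:des2}
\end{align}
A design exists by Lemma~\ref{lem:design}.

A segment $\sigma$ determines the features $\phi^\sigma_k$ of its steps $k\in\sigma$. In estimating step $k$ of $\sigma$, a sample with feature $\phi$ receives the weight
\[
\omega^\sigma_k(\phi):=\tau(\phi)\,(\phi^\sigma_k)^\top\Sigma^{-1}\phi .
\]
Since $\Sigma$ is block diagonal, this weight vanishes unless $\phi$ lies in block $(k,u_k)$. If any two features were equal or orthogonal, the weights would just pool the samples of one color.

\subsubsection{Correcting the Model}
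Let $L:=V^*_{\hM}$, with $L(H+1,\cdot):=0$. For a segment $\sigma=(h,s,u_h,\dots,u_{j-1})$, let $\alpha^\sigma_k(s')\in[0,H]$ be the expectation under $\hat P$ of $r_k+\dots+r_{j-1}+L(j,s_j)$ when $u_k,\dots,u_{j-1}$ are played from $s_k=s'$. Put $\bar\alpha^\sigma_k:=\hat P_{k,u_k}\alpha^\sigma_{k+1}$.

Now consider any episode played with a policy from $\Pi$. It need not contain $\sigma$. For a function $\alpha$ of the state, its residual at step $k$ is
\[
\res_k(\alpha):=\frac{o_k}{\hl_k}\big(\alpha(s_k)-\hat\mu_k\alpha\big).
\]
Let $\phi^-_k$ be the feature that step $k$ would have if $o_k$ were 0. This is $\hat\mu_k$ placed in the block of the action prescribed by the running plan, so it is known before step $k$. Define
\begin{equation}\label{eq:Z}
Z^\sigma:=\sum_{k\in\sigma}\Big(\omega^\sigma_k(\phi_k)\,\res_{k+1}(\alpha^\sigma_{k+1})-(1-\hl_k)\,\omega^\sigma_k(\phi^-_k)\,\res_k(\bar\alpha^\sigma_k)\Big),
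\end{equation}
where the second term is absent for $k=1$. The first term measures the prediction error after step $k$. The second removes the part of it that was present before. Each term needs a single observation, which is why we pay for $1/\lambda$ and not $1/\lambda^2$.

To \emph{evaluate} $\Pi'$, play $n$ episodes with policies drawn independently from $q$. Let $\bar Z^\sigma$ be the average of $Z^\sigma$ over them, and set
\[
J(\pi):=V^\pi_{\hM}+\E^{\pi,\hM}\sum_\sigma\bar Z^\sigma .
\]
Here the numbers $\bar Z^\sigma$ are held fixed, and the sum runs over the segments of an episode of $\pi$ in $\hM$. This is a first-order correction in the spirit of doubly robust estimation \cite{dml,jiang}, with $L$ as a reference value function as in \cite{zhang}. Algorithm~\ref{alg} uses it to eliminate policies.

\begin{algorithm}[t]
\caption{Policy elimination with pooled estimates}\label{alg}
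\begin{algorithmic}
\STATE \textbf{Input:} $K$, $\lambda$, $\delta$. Stop as soon as $K$ episodes have been played.
\STATE \textbf{Parameters:} $n_0:=\lceil\Gamma^3/\lambda^2\rceil$ and $\veps_0:=2H^{3/2}/\Gamma$. For $m\ge1$, $n_m:=2^mn_0$ and $\veps_m:=c_3H^2\sqrt{SA\iota/(\lambda n_m)}$.
\STATE \textbf{Initialization:} $\Pi_0:=\Pi$.
\FOR{phases $m=0,1,2,\dots$}
\STATE Survey $\Pi_m$ for $n_m$ episodes, and choose a plausible model $\hM$.
\STATE If $m=0$, set $J(\pi):=V^\pi_{\hM}$. Otherwise obtain $J$ by evaluating $\Pi_m$ in $n_m$ further episodes.
\STATE Set $\Pi_{m+1}:=\{\pi\in\Pi_m: J(\pi)\ge\max_{\Pi_m}J-2\veps_m\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Error Bounds for Pooled Estimates}

A survey yields a model whose error carries a large polynomial factor. The next theorem says that the correction removes this factor. The theorem needs an accuracy that improves with $n$ only for the policies in $\Pi'$. For all other policies a fixed accuracy is enough, and phase 0 provides it.

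\begin{theorem}\label{thm:eval}
Let $n_0\le n\le K$, and fix $\Pi'$ and $\hM$. Assume that
\begin{itemize}
\item[(i)] $e^\pi(M,\hM)$ and $e^\pi(\hM,M)$ are at most $\lambda/\Gamma^2$ for all $\pi\in\Pi$;
\item[(ii)] both are at most $\Gamma/(\lambda n)$ for all $\pi\in\Pi'$, and $D^2(\lambda_k,\hl_k)\le4\iota/n$ for all $k$;
\item[(iii)] $V^\pi_M\ge V^*_M-4\veps_0$ for all $\pi\in\Pi'$.
\end{itemize}
Then with probability at least $1-\delta/(4K)$, an evaluation in $n$ episodes gives
\[
|J(\pi)-V^\pi_M|\lesssim H^2\sqrt{SA\iota/(\lambda n)}\qquad\text{for all }\pi\in\Pi'.
\]
\end{theorem}

Appendix~\ref{app} contains the proof.

\section{Proofs}

We first record what the discrepancy controls.

\begin{lemma}\label{lem:disc}
For any three models $M,M',M''$, any $\pi\in\Pi$ and any anchor $x$, with $e:=e^\pi_x(M,M')$:
\begin{itemize}
\item[(a)] the laws of the observed episode in $M$ and $M'$ satisfy $D^2\le He$;
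\item[(b)] $|V^\pi_M(x)-V^\pi_{M'}(x)|\le2H^{3/2}\sqrt e$;
\item[(c)] $e^\pi_x(M',M'')\le16H^2\max\{e,\,e^\pi_x(M,M'')\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Given the observed past, the two laws of the observation at step $k$ have squared distance $D^2(\lambda_k,\lambda'_k)+\sqrt{\lambda_k\lambda'_k}\,D^2(\mu_k,\mu'_k)$. Consider the hybrid laws that generate the observations by $M$ up to some step and by $M'$ afterwards. The squared distance of two consecutive hybrids is the expectation under $M$ of the quantity just computed. Apply the triangle and Cauchy--Schwarz inequalities.

(b) We have $V^\pi_M(x)=\E^{\pi,M}_x\sum_kb_kr_k(\cdot,a_k)$. Replacing $b_k$ by $b'_k$ changes this by at most $\sqrt{He}$. By (a), replacing the law changes it by at most $H\sqrt{He}$.

(c) The sum in the definition of $e^\pi_x(M',M'')$ is at most $4H$. By \eqref{eq:h2}, (a) and the triangle inequality, its expectation under $M'$ is at most $4e+4e^\pi_x(M,M'')+8H^2e$. \qed
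\end{proof}

\begin{lemma}\label{lem:survey}
With probability at least $1-3\delta/4$, the true model is always plausible and the following holds. After any survey of a set $\Pi'$ for $n\ge2$ episodes, all $\pi\in\Pi'$ and all plausible $M',M''$ satisfy $e^\pi(M',M'')\le\Gamma/(\lambda n)$.
\end{lemma}
\begin{proof}
\emph{Past errors.} Since $D^2$ is at most the Kullback--Leibler divergence, Chernoff's bound gives $\PP(D^2(\lambda_k,\bar o_{k,t})>\iota/t)\le2e^{-\iota}$. So the true flag probabilities pass all tests with probability at least $1-\delta/8$.

Let $\mathcal N$ be the set of families of transition matrices whose entries are multiples of $1/(2SKH^2)$. Then $\log|\mathcal N|\lesssim S^2AH\iota$. Given the observed past, for fixed $P''\in\mathcal N$,
\[
\E\big[(\mu''_k(s_k)/\mu_k(s_k))^{o_k/2}\big]=1-\tfrac12\lambda_kD^2(\mu_k,\mu''_k).
\]
The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-\delta/4$, for all $t$ and all $P''\in\mathcal N$,
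\[
\lambda\sum D^2(\mu_k,\mu''_k)\le\mathcal L_t(P)-\mathcal L_t(P'')+2\log(4|\mathcal N|/\delta).
\]
The sum is over all steps of the first $t$ episodes. For every $P'$, rounding gives $P''\in\mathcal N$ with $P''\ge(1-\frac1{2KH^2})P'$ entrywise. Then $\mathcal L_t(P'')\ge\mathcal L_t(P')-1$ and $D^2(\mu'_k,\mu''_k)\le\|\mu'_k-\mu''_k\|_1\le1/(KH)$. Hence
\[
\tfrac\lambda2\sum D^2(\mu_k,\mu'_k)\le\mathcal L_t(P)-\mathcal L_t(P')+\beta\qquad\text{for all }P'.
\]
Thus $M$ is plausible, and every plausible $M'$ has $\sum D^2(\mu_k,\mu'_k)\le4\beta/\lambda$.

Put $D_k:=D(b_kP_{k,a_k},b_kP'_{k,a_k})$. Since $D(b_kP'_{k,a_k},b'_kP'_{k,a_k})\le D(\mu_k,\mu'_k)$, the numbers $D_k$ and $D(\mu_{k+1},\mu'_{k+1})$ differ by at most $D(\mu_k,\mu'_k)$. So the past episodes satisfy $\sum D_k^2\le16\beta/\lambda$ for plausible $M'$, and every episode satisfies
\begin{equation}\label{eq:prop}
\textstyle\sum_kD^2(\mu_k,\mu'_k)\le H^2\sum_kD_k^2 .
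\end{equation}

\emph{Future errors.} We weight samples by variance and uncertainty, as in \cite{he,zhou}. Let $R^2:=S+64\beta/\lambda$. Fix $k$, $a$ and a state $z$, and let $p,p'$ be the columns $z$ of $P_{k,a}$ and $P'_{k,a}$. Start with the $S\times S$ matrix $G=I$. In each episode with $a_k=a$ put
\[
b:=b_k,\qquad\nu:=(bG^{-1}b^\top)^{1/2},\qquad v:=bp+R\nu+1/K,
\]
and afterwards add $b^\top b/v$ to $G$. These quantities do not depend on $M'$.

Let $M'$ be plausible before episode $t$. We claim that $(p-p')^\top G(p-p')\le R^2$ for all matrices $G$ formed before that episode. If this held before each earlier update, then $bp\le v$ and $bp'\le v$ at each of them. Each update therefore contributed $(bp-bp')^2/v\le4(\sqrt{bp}-\sqrt{bp'})^2$. These contributions sum to at most $64\beta/\lambda$, and the identity contributes at most $S$. The claim follows by induction.

In episode $t$ we thus have $|bp-bp'|\le R\nu$, and so
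\[
(\sqrt{bp}-\sqrt{bp'})^2\le\min\{1,\,R\nu,\,R^2\nu^2/(bp)\}\le3R^2\min\{1,\nu^2/v\}+1/K.
\]
For the last step, note that $v\le3\max\{bp,R\nu\}$ if $R\nu>1/K$. Let $W_t\le SH$ be the sum of $\min\{1,\nu^2/v\}$ over $k$ and $z$ in episode $t$, with $a=a_k$. Let $\bar W_t$ be its expectation given the earlier episodes. By \eqref{eq:prop}, in a survey episode $t\ge2$ every plausible $M'$ satisfies
\begin{equation}\label{eq:et}
e^{\pi_t}(M,M')\le H^2(3R^2\bar W_t+SH/K)+4H\iota/(t-1).
\end{equation}

The elliptical potential lemma \cite[Lemma 11]{abbasi} bounds the sum of $\min\{1,\nu^2/v\}$ over the updates of one matrix by $2\log\det G\le2S\log(1+K^2)$. Hence $\sum_tW_t\lesssim\beta$. The conditional expectation of $e^{-W_t/(SH)}$ is at most $e^{-\bar W_t/(2SH)}$. So with probability at least $1-\delta/4$,
\[
\textstyle\sum_t\bar W_t\le2\sum_tW_t+2SH\log(4/\delta)\lesssim\beta .
\]
Some episode $t$ in the second half of the survey therefore has $\bar W_t\lesssim\beta/n$. For this $t$, the right side of \eqref{eq:et} is $\lesssim H^2\beta^2/(\lambda n)$. By Lemma~\ref{lem:disc}(c), the maximum attained by $\pi_t$ is at most $\Gamma/(\lambda n)$. It cannot increase later. \qed
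\end{proof}

The next lemma interpolates between the optimal designs of Kiefer and Wolfowitz \cite{kw} and the weights of Lewis \cite{lewis}.

\begin{lemma}\label{lem:design}
A design exists for every nonempty $\Pi'$ and every $\hM$.
\end{lemma}
\begin{proof}
Let $\psi(y):=y^2/2$ for $y\le\sqrt d$, and $\psi(y):=\sqrt d\,y-d/2$ otherwise. With $|\cdot|$ the Euclidean norm, the functions
\[
\Psi_\pi(B):=\E^{\pi,\hM}\sum_k\psi(|B\phi_k|)+\tfrac\xi2\operatorname{tr}B^2-\log\det B
\]
are convex and differentiable on the symmetric matrices $B\succ0$. They tend to infinity at the boundary and at infinity. So $\max_{\pi\in\Pi'}\Psi_\pi$ has a minimizer $B$. At $B$, some mixture $q$ of maximizing policies has gradient zero.

Define $\Sigma$ by the right side of \eqref{eq:des1} with $\tau(\phi)=\min\{1,\sqrt d/|B\phi|\}$. The gradient condition reads $B\Sigma+\Sigma B=2B^{-1}$. Its only solution is $\Sigma=B^{-2}$. Hence $|B\phi|=\|\phi\|$ and \eqref{eq:des1} holds. Further, for $\pi\in\Pi'$,
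\[
\E^{\pi,\hM}\sum_k\psi(\|\phi_k\|)\le\E^{q,\hM}\sum_k\psi(\|\phi_k\|)\le\E^{q,\hM}\sum_k\tau(\phi_k)\|\phi_k\|^2\le d.
\]
In expectation, the norms that are at most $\sqrt d$ thus have a sum of squares of at most $2d$, and the others have a sum of at most $2\sqrt d$. This gives \eqref{eq:des2}. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
We show that $|J(\pi)-V^\pi_M|\le\veps_m$ on $\Pi_m$ in each completed phase. Then $\pi^*$ is never eliminated, and all policies in $\Pi_{m+1}$ are $4\veps_m$-optimal.

For $m=0$ this follows from Lemmas~\ref{lem:survey} and \ref{lem:disc}(b), as $\Gamma/(\lambda n_0)\le\lambda/\Gamma^2$. For $m\ge1$ we apply Theorem~\ref{thm:eval} conditionally on the history before the evaluation. On the event of Lemma~\ref{lem:survey}, phase 0 gives assumptions (i) and (iii), and the survey of phase $m$ gives (ii). There are at most $K$ phases, so the total failure probability is at most $\delta$.

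A phase $m\ge2$ starts only if $n_m\le K$. The regret is therefore at most
\[
5Hn_0+\sum_{m\ge2:\,n_m\le K}8n_m\veps_{m-1}\lesssim H\Gamma^3/\lambda^2+H^2\sqrt{SAK\iota/\lambda}.
\]

The simplified version omits the evaluations. It uses $J(\pi):=V^\pi_{\hM}$, $n_m:=2^{m+1}$ and $\veps_m:=2H^{3/2}\sqrt{\Gamma/(\lambda n_m)}$ in all phases. By Lemmas~\ref{lem:survey} and \ref{lem:disc}(b), the same summation gives regret $\lesssim H^{3/2}\sqrt{\Gamma K/\lambda}$. \qed

\medskip
In the lower bounds we may assume that the learner is deterministic. For $w,z\in\{0,1\}^p$ let $\chi_w(z):=(-1)^{w\cdot z}$. The next construction takes its waiting stage from \cite{domingues}. The idea of letting a blind action sequence guess a sign vector, which leads to estimating an $\ell_1$-norm, is due to \cite{lee}. We add a short stage in which most of the state is erased.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
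\emph{Priors.} We use a number $N=2^p$ and two distributions $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree. Let $g:=\int|x|\,d\nu_1-\int|x|\,d\nu_0$.

For (a), let $N=k=1$, let $\nu_0$ be the point mass at 0, and let $\nu_1$ be uniform on $\{\pm1\}$. Then $g=1$. For (b), let $N$ be the largest power of two not exceeding $\ell/8$, and let $k=2p$. By \cite[Lemma 1]{cailow}, the distributions can be chosen so that $g$ is twice the error of the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $k$. By Bernstein's theorem (see \cite{cailow}), this gives $g\ge\const/k$.

\emph{The MDP.} Let $H':=\lfloor H/8\rfloor$, and let $S'$ be the largest power of two not exceeding $S/2$. Actions are read as bits or signs according to their parity. In the first $H'$ steps the learner steers a shift register to any of $S'$ states. In each of the next $H'$ steps, action 0 waits and any other action \emph{fires} the arm $i$ consisting of the current step, state and action. There are $I:=H'S'(A-1)\ge12$ arms. Without firing there is no reward.

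Firing $i$ leads to a state $(z,j,y)$. Here $z\in\{0,1\}^p$ and $j\in\{1,\dots,N\}$ are uniform and independent, and $y$ is a sign with
\[
\E[y\mid z,j]=\veps\sum_{w\in\{0,1\}^p}\chi_w(z)\,v_{(i,w),j}.
\]
The parameters $v_{c,j}\in[-1,1]$ are indexed by pairs $c=(i,w)$ and by $j$. We set
\[
n:=\Big\lceil\frac{10K\lambda\ell(p+1)}{IN}\Big\rceil,\qquad\veps^2:=\frac N{256n}.
\]
The assumption on $K$ gives $n\ge10H^3$, so $\veps N\le\frac12$.

In each of the next $p$ steps the action supplies a bit $w_l$, the sign $y$ is multiplied by $(-1)^{w_lz_l}$, and $z_l$ is deleted. Then $j$ counts down. When it equals 1, the action supplies a sign. The process is absorbed in a winning state if this sign equals the current $y$, and in a losing state otherwise. The winning state pays 1 at all steps after $4H'$. All this takes at most $4N^2\le S/2$ further states.

\emph{Values.} Say that an episode \emph{chooses} $c=(i,w)$ if the learner fires $i$ and would supply $w$ in the absence of observations. An episode without firing is assigned a fixed pair. Given $j$, nothing is observed between firing and absorption with probability $q_j:=(1-\lambda)^{p+j}\ge4^{-2N\lambda}\ge\frac14$. After an observation in that period the learner can force a win. By orthogonality, $\E[y\chi_w(z)\mid j]=\veps v_{c,j}$. So the best winning probability after choosing $c$ is a constant plus $\frac\veps2\mathrm{val}(c)$, where
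\[
\mathrm{val}(c):=\tfrac1N\textstyle\sum_jq_j|v_{c,j}|.
\]

Under $\PP_0$ let all parameters be independent with law $\nu_0$. Under $\PP_c$ let those of the pair $c$ have law $\nu_1$ instead. With $\PP_c$-probability at least $0.9$, all $IN$ values are within $g/16$ of their means. In (a) the values are constant. In (b) this follows from Hoeffding's inequality and the lower bound on $\ell$. On this event $\mathrm{val}(c)$ exceeds all other values by at least $g/8$, so an episode not choosing $c$ costs at least $H\veps g/32$.

\emph{Information.} Call an episode \emph{informative} for $c=(i,w)$ if it fires $i$ and either one of the next $p$ steps is observed, or it chooses $c$ and a later step is observed. The observations in other episodes do not depend on $v_{c,\cdot}$. Let $U_c$ count the informative episodes and $T_c$ those choosing $c$. Then $\sum_cT_c=K$ and
\[
\textstyle\sum_c\E_0U_c\le K(Np\lambda+\min\{1,\lambda H\})\le K\lambda\ell(p+1).
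\]
By Markov's inequality and averaging, there is a pair $c$ for which the event $\mathcal E:=\{U_c\le n,\ T_c\le K/2\}$ has $\PP_0(\mathcal E)\ge1-\frac1{10}-\frac2{IN}\ge0.7$.

An informative episode can be generated from one \emph{coin} $(j,Y)$, where $j$ is uniform and $Y$ is a sign with mean $2\veps v_{c,j}$. To do so, draw $z$ and set $y=\chi_w(z)Y$ with probability $\frac12$. Otherwise draw $y$ with mean $2\veps\sum_{w'\ne w}\chi_{w'}(z)v_{(i,w'),j}$. Thus $\mathcal E$ is determined by the first $n$ coins and by independent randomness that has the same law under $\PP_0$ and $\PP_c$.

Condition on the indices of these coins, and suppose that $j$ occurs $n_j$ times. Relative to the uniform law, its signs have density
\[
\E\prod_l(1+2\veps v_{c,j}Y_l)=\sum_{T\subseteq\{1,\dots,n_j\}}(2\veps)^{|T|}\,\E\big[v_{c,j}^{|T|}\big]\prod_{l\in T}Y_l .
\]
The products are orthonormal, and the terms with $|T|\le k$ agree under both priors. So the total variation distance for index $j$ is at most $(\sum_{l>k}\binom{n_j}l(2\veps)^{2l})^{1/2}$. Different indices are independent, and $\E\binom{n_j}l\le(n/N)^l$. As $N\le2^k$, the total variation distance for all $n$ coins is at most $N(\sum_{l>k}64^{-l})^{1/2}\le\frac1{20}$.

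Hence $\PP_c(\mathcal E)\ge0.65$. The expected regret under $\PP_c$ is at least
\[
\frac12\cdot\frac K2\cdot\frac{H\veps g}{32}\ \ge\ \const\cdot gN\sqrt{\frac{H^3SAK}{\lambda\ell(p+1)}}.
\]
Inserting the two choices of $N$ and $g$ gives (a) and (b). \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:burn}.}
We embed the hard instances for uniformity testing from \cite{paninski}. Let $\lambda_2=\lambda_3=\lambda_4=\lambda$ and $2^p=S/2$, and draw $v:\{0,1\}^p\to\{\pm1\}$ uniformly. Fix a triple $c^*=(s^*,a^*,w^*)$.

The first action selects the state $s_2$. At step 2, a pair $(s,a)$ leads to a state $(z,y)$ with $z\in\{0,1\}^p$ uniform. The sign $y$ has mean $\veps\chi_{w^*}(z)v(z)$ if $(s,a)=(s^*,a^*)$, and mean 0 otherwise. At step 3 the action names some $w\in\{0,1\}^p$. The final state is a winning state with reward 1 if $y\chi_w(z)v(z)=1$, and a losing state otherwise.

Say that an episode chooses $c=(s,a,w)$ if it uses $(s,a)$ and would name $w$ when $o_3=0$. In that case it wins with probability $\frac{1+\veps}2$ if $c=c^*$, and with probability $\frac12$ otherwise. When $o_3=1$, the pair $(s^*,a^*)$ is also a best choice: a win can be forced for $z\ne0$, and for $z=0$ this pair is favorable. So an episode not choosing $c^*$ costs at least $(1-\lambda)\veps/2\ge\veps/4$.

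Abort the experiment if some episode has $o_3=o_4=1$. This has probability at most $K\lambda^2\le\frac1{20}$. Until then, the observations depend on the instance only through two streams: the observed states $(z,y)$ following $(s^*,a^*)$, and the observed outcomes of $c^*$. For $\veps=0$ both streams are uniform.

Let $n:=\lfloor20\lambda K/(SA)\rfloor$ and $n':=\lfloor40\lambda K/(S^2A)\rfloor$. Let $\mathcal E$ be the event that there is no abort, that at most $n$ and $n'$ samples of the two streams are seen, and that $c^*$ is chosen at most $K/2$ times. There are $S^2A/2\ge32$ triples. By Markov's inequality and averaging, for some $c^*$ the event $\mathcal E$ has probability at least $1-\frac3{20}-\frac1{16}\ge\frac34$ when $\veps=0$.

For $\veps>0$, let $v'$ be an independent copy of $v$. The density of these $n+n'$ samples relative to the uniform law has second moment
\[
(1+\veps^2)^{n'}\,\E\Big(1+\veps^22^{-p}\sum_zv(z)v'(z)\Big)^n\le\exp\big(n'\veps^2+n^2\veps^4/S\big).
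\]
Take $\veps^2$ to be a small constant times $S^{3/2}A/(\lambda K)$. Then the total variation distance is at most $\frac14$. So $\mathcal E$ has probability at least $\frac12$, and the expected regret is at least $\veps K/16$. \qed

\section{Extensions and Outlook}

\noindent\textbf{Frequent observations.} For $\lambda>1/H$ we have not determined the exact power of $H$. The leading term of Theorem~\ref{thm:upper} exceeds Theorem~\ref{thm:lower}(b) by a factor $\sqrt{\lambda H}$, up to logarithms. At $\lambda=1$ it exceeds the minimax rate by $\sqrt H$. An improvement would presumably need weights that depend on variances.

\smallskip\noindent\textbf{Few episodes.} The polynomial in the second term of Theorem~\ref{thm:upper} is large and has not been optimized. In terms of $\lambda$, the optimal rate sets in somewhere between $\lambda^{-2}$ and $\lambda^{-3}$ episodes. Before that, the exponent of $S$ is open.

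\smallskip\noindent\textbf{Computation and other loss models.} Our results are statistical. Algorithm~\ref{alg} ranges over all policies and segments and is not computationally efficient. The residuals also rely on the flags being independent of the states, so state-dependent losses call for a different estimator.

\appendix
\section{Proof of Theorem~\ref{thm:eval}}\label{app}

Set $\Delta^2:=\Gamma/(\lambda n)$ and $\eta:=\sqrt A/\Gamma\le1$. From $n\ge\Gamma^3/\lambda^2$ and $\Gamma\ge H^6S^4A^2\iota^2$ we get
\begin{equation}\label{eq:small}
\Delta\le\frac{\sqrt\lambda}\Gamma\le\sqrt\lambda\,\eta,\quad dH\Delta^2\le1,\quad dH^2\iota\le\lambda n,\quad H\sqrt d\,\Delta\eta\le\frac1{\sqrt{\lambda n}}.
\end{equation}

\subsubsection{Single Transitions}
Let $\gamma_k(s)$ be the maximum over $a$ of the Hellinger distance between the rows $s$ of $P_{k,a}$ and $\hat P_{k,a}$. Given $\pi\in\Pi$ and an action $a$, change the plans at the anchors of step $k$ so that they begin with $a$. This leaves the law of $s_k$ unchanged. Independently of $s_k$, with probability at least $\lambda$, the predictions $\mu_{k+1}$ and $\hat\mu_{k+1}$ are then the rows $s_k$ of the two matrices. Applying (i) to the changed policy and summing over $a$ gives
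\begin{equation}\label{eq:gamma}
\E^{\pi,M}[b_k\gamma_k^2]\le\eta^2\qquad\text{and}\qquad\E^{\pi,\hM}[\hat b_k\gamma_k^2]\le\eta^2 .
\end{equation}
For $\pi\in\Pi'$, it follows from \eqref{eq:h1}, (ii) and Cauchy--Schwarz that, in either model,
\begin{equation}\label{eq:second}
\E^\pi\big[|b_k-\hat b_k|\,\gamma_k\big]\le2\Delta\eta+\sqrt2\,\Delta^2\le4\Delta\eta .
\end{equation}

\subsubsection{Splitting into Segments}
Fix $\pi\in\Pi'$. Let $\tM$ have the transition matrices of $M$ and the flag probabilities of $\hM$. Coupling the flags and using (ii) gives
\begin{equation}\label{eq:flags}
|V^\pi_M-V^\pi_{\tM}|\le2H^2\sqrt{\iota/n}.
\end{equation}

For a function $U$ on anchors, let $F(\sigma;P',U)$ be the expectation under $P'$ of $r_h+\dots+r_{j-1}+U(j,s_j)$ along $\sigma$, where $U(H+1,\cdot):=0$. The segment starting at a given anchor has the same law in $\tM$ and $\hM$. Subtracting the two Bellman equations and unrolling them gives
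\begin{align}
V^\pi_{\tM}-V^\pi_{\hM}&=\E^{\pi,\hM}\sum_\sigma\big(F(\sigma;P,V^\pi_{\tM})-F(\sigma;\hat P,V^\pi_{\tM})\big)\nonumber\\
&=\E^{\pi,\hM}\sum_\sigma\zeta(\sigma)+\E^{\pi,\hM}\sum_{j=2}^Ho_j(\mu_j-\hat\mu_j)g_j,\label{eq:split}
\end{align}
where $\zeta(\sigma):=F(\sigma;P,L)-F(\sigma;\hat P,L)$ and $g_j:=(V^\pi_{\tM}-L)(j,\cdot)$.

We first bound the last sum. In this paragraph all expectations are under $(\pi,\hM)$. We have $\E[o_j\,e^\pi_{(j,s_j)}(\hM,\tM)]\le e^\pi(\hM,M)\le\Delta^2$. So Lemma~\ref{lem:disc}(b) gives
\[
\E\big[o_j\,|V^\pi_{\tM}-V^\pi_{\hM}|(j,s_j)\big]\le2H^{3/2}\Delta\le\veps_0 .
\]
The function $L-V^\pi_{\hM}$ is nonnegative. The quantity $\E[o_j(L-V^\pi_{\hM})(j,s_j)]$ is the gain from switching to an optimal policy of $\hM$ if step $j$ is observed. It is therefore at most $V^*_{\hM}-V^\pi_{\hM}$, which is at most $6\veps_0$ by (i), (iii) and Lemma~\ref{lem:disc}(b). As $|g_j|\le H$, we obtain $\E[o_j\hat\mu_jg_j^2]\le7H\veps_0$. By \eqref{eq:h1} and Cauchy--Schwarz, the last sum in \eqref{eq:split} is in absolute value at most
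\begin{equation}\label{eq:ref}
2\Delta\sqrt{7H^2\veps_0}+H\Delta^2\lesssim H^2/\sqrt{\lambda n}.
\end{equation}

Next let $\theta^\sigma_k:=(P_{k,u_k}-\hat P_{k,u_k})\alpha^\sigma_{k+1}$, so that $|\theta^\sigma_k|\le H\min\{1,\gamma_k\}$. Write $b^\sigma_k$ and $\hat b^\sigma_k$ for the beliefs along $\sigma$. Telescoping gives $\zeta(\sigma)=\sum_{k\in\sigma}b^\sigma_k\theta^\sigma_k$. Put
\[
\hat\zeta(\sigma):=\sum_{k\in\sigma}\hat b^\sigma_k\theta^\sigma_k .
\]
By \eqref{eq:second}, $\E^{\pi,\hM}\sum_\sigma|\zeta(\sigma)-\hat\zeta(\sigma)|\le4H^2\Delta\eta$. Together with \eqref{eq:small} and \eqref{eq:flags}--\eqref{eq:ref}, this shows
\begin{equation}\label{eq:reduce}
|J(\pi)-V^\pi_M|\le\E^{\pi,\hM}\sum_\sigma|\bar Z^\sigma-\hat\zeta(\sigma)|+\const\cdot H^2\sqrt{\iota/(\lambda n)}.
\end{equation}
The terms of the sum do not depend on $\pi$. We can therefore take a union bound over segments instead of policies, which saves a factor $\sqrt S$.

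\subsubsection{The Bias}
Fix $\sigma$, and drop it from the notation for $\omega_k$, $\alpha_k$, $\bar\alpha_k$ and $\theta_k$. Put $y_k:=\|\phi^\sigma_k\|$ for $k\in\sigma$, and let $\omega_k$ and $y_k$ be zero for other $k$. Let $Y_\sigma^2:=\sum_ky_k^2$. Write $\E$ and $\hat\E$ for $\E^{q,M}$ and $\E^{q,\hM}$. The definition of $\tau$ and \eqref{eq:des1} give
\begin{equation}\label{eq:omega}
|\omega_k|\le\sqrt d\,y_k,\qquad\hat\E\,\omega_k(\phi_k)^2\le y_k^2,\qquad\hat\E[\omega_k(\phi_k)\phi_k]=\phi^\sigma_k-\xi\Sigma^{-1}\phi^\sigma_k .
\end{equation}

Let $\rho_k:=\lambda_k/\hl_k$. Since $D(\lambda_k,\hl_k)\le\Delta$ by (ii), we have $|\sqrt{\rho_k}-1|\le\Delta/\sqrt\lambda\le\eta$. Hence $|\rho_k-1|\le3\eta$. The $k$th summand of \eqref{eq:Z} has expectation
\[
\rho_{k+1}\E\big[\omega_k(\phi_k)(\mu_{k+1}-\hat\mu_{k+1})\alpha_{k+1}\big]-(\rho_k-\lambda_k)\,\E\big[\omega_k(\phi^-_k)(\mu_k-\hat\mu_k)\bar\alpha_k\big].
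\]
We turn this into $\hat b^\sigma_k\theta_k$ in four steps.

First, replace $\rho_k$ and $\rho_{k+1}$ by 1. This costs at most $6\sqrt d\,y_kH\Delta\eta$. Since $b_k=\hat b_k$ when $o_k=1$, the subtracted term becomes $\E[\omega_k(\phi_k)(b_k-\hat b_k)\bar\alpha_k]$. Whenever $\omega_k(\phi_k)\ne0$ we have $a_k=u_k$, and then
\[
(\mu_{k+1}-\hat\mu_{k+1})\alpha_{k+1}-(b_k-\hat b_k)\bar\alpha_k=b_k\theta_k .
\]
So we have arrived at $\E[\omega_k(\phi_k)\,b_k\theta_k]$.

Second, replace $b_k$ by $\hat b_k$. By \eqref{eq:second} this costs at most $4\sqrt d\,y_kH\Delta\eta$.

Third, replace $\E$ by $\hat\E$. By \eqref{eq:h1}, Lemma~\ref{lem:disc}(a) and \eqref{eq:gamma}, this costs at most $\sqrt d\,y_kH(2\sqrt H\Delta\eta+H\Delta^2)$.

Fourth, by \eqref{eq:omega} and $\Sigma\succeq\xi I$, the result $\hat\E[\omega_k(\phi_k)\,\hat b_k\theta_k]$ differs from $\hat b^\sigma_k\theta_k$ by at most $\sqrt\xi\,y_kH\sqrt S=y_kH/K\le y_kH\Delta^2$.

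Summing over $k\in\sigma$ and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:bias}
|\E Z^\sigma-\hat\zeta(\sigma)|\lesssim\sqrt d\,H^2\Delta\eta\sum_ky_k\le HY_\sigma\sqrt{|\sigma|/(\lambda n)}.
\end{equation}

\subsubsection{The Variance}
Group the terms of \eqref{eq:Z} by the observation they use. This gives $Z^\sigma=\sum_{k=2}^H\res_k(f_k)$ with functions
\[
f_k:=\omega_{k-1}(\phi_{k-1})\,\alpha_k-(1-\hl_k)\,\omega_k(\phi^-_k)\,\bar\alpha_k
\]
that are known before step $k$. The values of $f_k$ lie in an interval of length $H\kappa_k$, where
\[
\kappa_k:=|\omega_{k-1}(\phi_{k-1})|+(1-\hl_k)|\omega_k(\phi^-_k)|\le\sqrt d\,(y_{k-1}+y_k).
\]
Since $\phi_k=\phi^-_k$ when $o_k=0$, we have $(1-\hl_k)\hat\E\,\omega_k(\phi^-_k)^2\le\hat\E\,\omega_k(\phi_k)^2$. So \eqref{eq:omega} gives $\hat\E\kappa_k^2\le2(y_{k-1}^2+y_k^2)$. By \eqref{eq:h2}, Lemma~\ref{lem:disc}(a) and $dH\Delta^2\le1$, also $\E\kappa_k^2\lesssim y_{k-1}^2+y_k^2$.

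Given the policy and the observations before step $k$, the residual $\res_k(f_k)$ has second moment at most $\rho_kH^2\kappa_k^2/\hl_k\le4H^2\kappa_k^2/\lambda$. Its mean is at most $4H\kappa_kD(\mu_k,\hat\mu_k)$ in absolute value. The centered residuals are martingale differences and hence orthogonal. Applying Cauchy--Schwarz to the sum of the means, we get
\begin{equation}\label{eq:var}
\E(Z^\sigma)^2\lesssim H^2Y_\sigma^2/\lambda+H^2dY_\sigma^2\Delta^2\lesssim H^2Y_\sigma^2/\lambda .
\end{equation}
Moreover, $|Z^\sigma|\le H\sum_k\kappa_k/\lambda\le2H^{3/2}\sqrt d\,Y_\sigma/\lambda$.

\subsubsection{Summing over Segments}
The $n$ copies of $Z^\sigma$ are i.i.d., and there are at most $SHA^l$ segments of length $l$. Apply Bernstein's inequality to each $\sigma$ with failure probability $\delta/(4KSH^2A^{|\sigma|})$. The logarithm of its reciprocal is $\lesssim|\sigma|\iota$. By \eqref{eq:bias} and \eqref{eq:var}, with probability at least $1-\delta/(4K)$ all segments satisfy
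\[
|\bar Z^\sigma-\hat\zeta(\sigma)|\lesssim HY_\sigma\sqrt{\frac{|\sigma|\iota}{\lambda n}}+\frac{H^{3/2}\sqrt d\,Y_\sigma|\sigma|\iota}{\lambda n}\lesssim HY_\sigma\sqrt{\frac{|\sigma|\iota}{\lambda n}},
\]
where the last step uses $dH^2\iota\le\lambda n$. The lengths of the segments of an episode add up to $H$. So Cauchy--Schwarz and \eqref{eq:des2} give, for every $\pi\in\Pi'$,
\[
\E^{\pi,\hM}\sum_\sigma Y_\sigma\sqrt{|\sigma|}\le\sqrt H\;\E^{\pi,\hM}\Big(\sum_k\|\phi_k\|^2\Big)^{1/2}\le4H\sqrt{SA}.
\]
Inserting the last two bounds into \eqref{eq:reduce} proves the theorem. \qed

\end{document}
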